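\documentclass[twoside]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\T}{\mathsf{T}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\Xd}{X_{\mathrm{d}}}
\newcommand{\Sd}{S_{\mathrm{d}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title{Dimension-free convergence of the decoupled doubling algorithm\\
for Riccati equations with a symmetric state matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoupled structure-preserving doubling algorithm (dSDA) of Guo, Chu, Liang and Lin builds its $k$-th iterate from $N=2^k$ Krylov blocks, so it saves work only while $N$ is small compared with the order $n$ of the problem. Its known rate of convergence, given by the closed-loop spectral radius, is a limit as $N\to\infty$ with $n$ fixed. We ask whether this rate holds uniformly in $n$. For stabilizable and detectable discrete- and continuous-time algebraic Riccati equations with a symmetric state matrix, stable or not, it does. The relative error is at most $\sigma^{2N}\exp\bigl(50\sqrt{N(1-\sigma)\,p\log M}\,\bigr)$. Here $\sigma\in[1/2,1)$ bounds the closed-loop spectral radius (after the Cayley transform in continuous time), $p$ is the smaller of the numbers of inputs and outputs, and $M\ge2\chi/(1-\sigma)$ for a condition number $\chi$. In discrete time, for $\sigma\ge7/8$ and $M$ above a polynomial in $p/(1-\sigma)$, we show that the exponent is optimal up to its constant for large $N$, and we determine the worst-case number of doubling steps for small tolerances up to an additive constant. For state matrices that are only normal, no such bound exists, even with a nilpotent closed-loop matrix. The main tool is a dimension-free bound on the powers of a Hermitian-plus-low-rank matrix.
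\end{abstract}

\section{Introduction}

Doubling algorithms compute those iterates of a Riccati recursion whose indices are powers of two. Anderson~\cite{anderson} gave them the form now called the structure-preserving doubling algorithm (SDA). Chu et al.\ developed the method for discrete-time algebraic Riccati equations (DAREs)~\cite{cflw} and continuous-time ones (CAREs)~\cite{cfl}, and Lin and Xu~\cite{linxu} proved the standard convergence theorem. Let $X$ be the stabilizing solution, $H_k$ the $k$-th iterate, and $S$ the closed-loop matrix, or its Cayley transform for a CARE. Then
\begin{equation}\label{eq:asymptotic}
\limsup_{k\to\infty}\|X-H_k\|^{1/2^k}\le\rho(S)^2 .
\end{equation}
Later accounts and extensions can be found in~\cite{chiang,poloni}.

Guo, Chu, Liang and Lin~\cite{gcll} showed that, for a system of order $n$ with $m$ inputs and $l$ outputs, $H_k$ can be written in terms of $2^k$ Krylov blocks and one kernel matrix of order $2^kl$. This is the decoupled SDA (dSDA). A truncated version is given in~\cite{gcllt}, and the Toeplitz structure of the kernel is exploited in~\cite{guoliang}. In~\cite{gcll}, the convergence theory taken over from the SDA is presented as an advantage over Krylov projection methods.

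The decoupled form also exposes a gap in that theory. It saves work only while $2^kl\ll n$. The limit \eqref{eq:asymptotic} says nothing about this range, in which the powers of the nonnormal matrix $S$ need not reflect its eigenvalues. We therefore ask:
\begin{quote}
\emph{Does the closed-loop spectral radius govern the dSDA while the iterates still have low rank? That is, does \eqref{eq:asymptotic} have a version that is uniform in $n$?}
\end{quote}
For GMRES, the eigenvalues alone say nothing about the first $n-1$ steps~\cite{gps}. For the dSDA the answer depends on the state matrix $A$. It is yes if $A$ is symmetric, as in the steel profile example of~\cite{gcll}, and no if $A$ is only assumed to be normal.

Several general bounds on matrix powers bear on the question. The spectral bounds of Szehr, Reeb and Wolf~\cite{srw} for power-bounded matrices deteriorate with the degree of the minimal polynomial, which is typically $n$. Resolvent estimates of Carleman type~\cite{gil,nikolski} are free of $n$, but their exponents grow like a power of a Schatten norm of the non-Hermitian part. For instance, the Hilbert--Schmidt estimate and Cauchy's formula guarantee decay of $S^N$ only for $N$ of order $\|S-S^{\T}\|_F^2/(1-\rho(S))^3$. Closest to our method is the value distribution theory of Nevanlinna~\cite{hn,nevbook,nevrevisited}, in which a low-rank perturbation enters the growth of a resolvent through its rank and the logarithm of its size. We use that idea too. For a symmetric $A$, however, the resolvent of $S$ must be bounded on a circle that may cross the spectrum of $A$, with arbitrarily many eigenvalues of $A$ outside it. We know of no earlier convergence bound for the SDA of the kind proved here.

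To describe the results, let $N=2^k$ and $p=\min\{m,l\}$. Let $\sigma\in[1/2,1)$ satisfy $\sigma\ge\rho(S)$, and put $h=1-\sigma$ and $\Lambda=p\log M$, where $M\ge2\chi/h$. The condition number $\chi$ is defined in \eqref{eq:chi}; for a DARE it is $1+\|X\|\|\Xd\|$, with $\Xd$ the dual solution. All equations are stabilizable and detectable, and the dSDA is run in exact arithmetic without truncation. The contributions are these.
\begin{enumerate}
\item For DAREs and CAREs with symmetric $A$ we prove
\[
\|X-H_k\|\le\sigma^{2N}\exp\bigl(50\sqrt{Nh\Lambda}\,\bigr)\|X\|
\]
for every $k$ and every $n$ (Theorem~\ref{thm:main}). So the spectral rate takes effect after $N=O(\Lambda/h)$ Krylov blocks, and the conditioning enters this delay only logarithmically. For nonsymmetric $A$ the same bound holds if $\sigma$ also bounds the numerical radius of $A$, or of its Cayley transform for a CARE.
\item For symmetric DAREs with $\sigma\ge7/8$ and $M\ge(7p/h)^6$ we prove matching lower bounds (Theorem~\ref{thm:lower}). If $Nh\ge256\Lambda$, the constant $50$ cannot be lowered below $1/8$. For tolerances $\varepsilon<(6\Lambda)^{-3}$, the worst-case number of doubling steps differs by at most $11$ from
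\[
\log_2\frac{p\log M+\log(1/\varepsilon)}{1-\sigma}
\]
(Corollary~\ref{cor:steps}).
\item We give single-input, single-output equations with normal $A$, bounded $\chi$ and $\rho(S)=0$ on which the error stagnates until $N$ is comparable with $n$ (Section~\ref{sec:examples}). They show that symmetry cannot be weakened to normality, and that without symmetry the numerical radius must enter the rate.
\end{enumerate}

\subparagraph{Notations}
The transpose and the conjugate transpose are $(\cdot)^{\T}$ and $(\cdot)^{\HH}$, and $e_j$ is the $j$-th coordinate vector. We write $\|\cdot\|$, $\rho(\cdot)$ and $w(\cdot)$ for the spectral norm, the spectral radius and the numerical radius, and $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ for the singular values. Hermitian matrices are ordered by semidefiniteness, $\oplus$ is the direct sum, and $\log$ is the natural logarithm. Whenever $k$ is an iteration index, $N=2^k$.

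\subparagraph{Organization}
Section~\ref{sec:sda} recalls the algorithm and reduces its error to a matrix power. The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:examples} contains the nonsymmetric examples, and Section~\ref{sec:conclusions} concludes.

\section{The doubling algorithm and its decoupled form}\label{sec:sda}

Let $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$ and $C\in\mathbb{R}^{l\times n}$, with $(A,B)$ stabilizable and $(C,A)$ detectable. With $G=BB^{\T}$ and $H=C^{\T}C$, the DARE and the CARE are
\[
-X+A^{\T}X(I+GX)^{-1}A+H=0,\qquad A^{\T}X+XA-XGX+H=0 .
\]
Each has a unique stabilizing solution $X\ge0$. The dual equation is obtained by replacing $(A,G,H)$ with $(A^{\T},H,G)$, and its stabilizing solution is denoted by $\Xd\ge0$. The SDA is the iteration
\begin{align*}
A_{k+1}&=A_k(I+G_kH_k)^{-1}A_k,\\
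G_{k+1}&=G_k+A_k(I+G_kH_k)^{-1}G_kA_k^{\T},\\
H_{k+1}&=H_k+A_k^{\T}H_k(I+G_kH_k)^{-1}A_k .
\end{align*}
For both equations the starting values can be written as
\begin{equation}\label{eq:start}
A_0=\wA-B_0D_0C_0,\qquad G_0=B_0B_0^{\T},\qquad H_0=C_0^{\T}C_0 .
\end{equation}
For a DARE, $(\wA,B_0,C_0,D_0)=(A,B,C,0)$. For a CARE, choose $\gamma>0$ such that $A_\gamma=A-\gamma I$ is nonsingular. The starting values in \cite[Section~3.2]{gcll} are then \eqref{eq:start} with
\begin{align*}
\wA&=I+2\gamma A_\gamma^{-1},&
B_0&=\sqrt{2\gamma}\,A_\gamma^{-1}B\,(I+D_0D_0^{\T})^{-1/2},\\
D_0&=B^{\T}A_\gamma^{-\T}C^{\T},&
C_0&=\sqrt{2\gamma}\,(I+D_0^{\T}D_0)^{-1/2}\,CA_\gamma^{-1}.
\end{align*}
In either case $\wA$ is symmetric if $A$ is. Moreover, $X$ and $\Xd$ are the stabilizing solutions of the DARE with coefficients $(A_0,G_0,H_0)$ and of its dual~\cite{cfl}. Thus
\begin{equation}\label{eq:closed}
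\begin{aligned}
X&=H_0+A_0^{\T}XS,&\qquad S&:=(I+G_0X)^{-1}A_0,\\
\Xd&=G_0+A_0\Xd\Sd,&\qquad \Sd&:=(I+H_0\Xd)^{-1}A_0^{\T}.
\end{aligned}
\end{equation}
For a CARE, $S=(A-GX+\gamma I)(A-GX-\gamma I)^{-1}$.

For a DARE and $k\ge1$, the decoupled form of \cite[Section~3.1]{gcll} reads
\begin{equation}\label{eq:dsda}
H_k=\widehat V_k\,(I+Y_k^{\T}Y_k)^{-1}\widehat V_k^{\T},\qquad
\widehat V_k=[V_0,\dots,V_{N-1}],\qquad V_j=(A^{\T})^jC^{\T}.
\end{equation}
Unrolling the recursion for $Y_k$ given there shows that its block $(i,j)$, $0\le i,j<N$, is $B^{\T}(A^{\T})^{i+j-N}C^{\T}$ if $i+j\ge N$, and zero otherwise. A CARE has an analogous formula built on the powers of $\wA^{\T}$. In both cases $\rank H_k\le Nl$. The iterates are those of the SDA, so the following result applies to them.

\begin{lemma}[Lin and Xu~\cite{linxu}]\label{lm:linxu}
For all $k\ge0$ we have $0\le H_k\le H_{k+1}\le X$, $0\le G_k\le G_{k+1}\le\Xd$ and
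\[
X-H_k=(S^{\T})^N(X+XG_kX)S^N .
\]
\end{lemma}

We need two more classical facts about DAREs; see, e.g.,~\cite{lr}. First, for the system $x_{j+1}=Ax_j+Bu_j$ with given $x_0$, the cost $\sum_{j\ge0}(\|Cx_j\|^2+\|u_j\|^2)$ has a unique minimizer $(u_j)$. Its states are $x_j=S^jx_0$, and the cost incurred from time $N$ on is $x_N^{\T}Xx_N$. By Lemma~\ref{lm:linxu}, the optimal control therefore satisfies
\begin{equation}\label{eq:tail}
x_0^{\T}(X-H_k)x_0\ge\sum_{j\ge N}\|u_j\|^2 .
\end{equation}
Second, with $g(z)=zC(I-zA)^{-1}B$, the return difference identity gives
\begin{equation}\label{eq:return}
\det\bigl(I+g(1/z)^{\T}g(z)\bigr)
=\det(I+B^{\T}XB)\,\frac{\det(I-zS)\det(I-S/z)}{\det(I-zA)\det(I-A/z)} .
\end{equation}

We measure the conditioning of a DARE or a CARE by
\begin{equation}\label{eq:chi}
\chi:=1+\|X\|\,\|\Xd\|+\|D_0\|^2 .
\end{equation}

\begin{lemma}\label{lm:reduction}
Put $\Delta=\wA-S$ and $\Delta_{\mathrm d}=\wA^{\T}-\Sd$.
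\begin{enumerate}
\item[\rm(i)] We have $\rank\Delta\le m$ and $\rank\Delta_{\mathrm d}\le l$. For all $j\ge0$, both $\|\Delta S^j\|$ and $\|\Delta_{\mathrm d}\Sd^j\|$ are at most $2(\chi-1)$.
\item[\rm(ii)] We have $\rho(\Sd)=\rho(S)$ and $\|X-H_k\|\le\chi^2\|X\|\min\{\|S^N\|,\|\Sd^N\|\}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:start} and \eqref{eq:closed}, $\Delta=B_0(D_0C_0+B_0^{\T}XS)$, which has rank at most $m$. Lemma~\ref{lm:linxu} with $k=0$ gives $G_0\le\Xd$, $H_0\le X$ and $S^{\T}XS\le X$. Hence
\[
\|B_0\|^2\le\|\Xd\|,\qquad\|C_0S^j\|\le\|X^{1/2}S^j\|\le\|X\|^{1/2},
\]
and therefore
\[
\|\Delta S^j\|\le\|D_0\|\,(\|X\|\|\Xd\|)^{1/2}+\|X\|\|\Xd\|\le2(\chi-1).
\]
The same argument for the dual equation completes (i).

Let $E=I+\Xd X$, which is nonsingular with $\|E\|\le\chi$. From \eqref{eq:closed},
\[
\Sd^{\T}E=\Sd^{\T}(I+\Xd H_0)+\Sd^{\T}\Xd A_0^{\T}XS=A_0+(\Xd-G_0)XS=ES .
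\]
So $S$ and $\Sd^{\T}$ are similar, and Lemma~\ref{lm:linxu} yields
\[
0\le X-H_k\le(S^{\T})^NXE\,S^N=E^{\T}\Sd^N\,(I+X\Xd)^{-1}X\,(\Sd^{\T})^NE .
\]
Since $0\le(I+X\Xd)^{-1}X\le X$, the last two expressions give (ii).
\end{proof}

\section{Dimension-free convergence}\label{sec:upper}

Sections~\ref{ssec:scalar} and~\ref{ssec:powers} do not use the Riccati equation. There $\wA$ and $S$ are any matrices in $\mathbb{C}^{n\times n}$ such that, for some integer $p\ge1$ and some $\beta\ge0$,
\begin{equation}\label{eq:hyp}
\begin{gathered}
S=\wA-\Delta,\qquad\rank\Delta\le p,\qquad\|\Delta S^j\|\le\beta\quad(j\ge0),\\
\rho(S)\le\sigma,\qquad 1/2\le\sigma<1,\qquad h=1-\sigma .
\end{gathered}
\end{equation}

\subsection{A scalar function that controls the resolvent}\label{ssec:scalar}

Factor $\Delta=PQ^{\HH}$ with $P,Q\in\mathbb{C}^{n\times p}$ and $\|P\|,\|Q\|\le\sqrt\beta$. Put $Z=[P,Q]$, so that $\|Z\|^2\le2\beta$. Off the spectrum of $\wA$ define
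\[
R(\zeta)=(\zeta I-\wA)^{-1},\qquad\Phi(\zeta)=I_p+Q^{\HH}R(\zeta)P .
\]
Then $\det\Phi=\det(\zeta I-S)/\det(\zeta I-\wA)$, which does not vanish for $|\zeta|>\sigma$. For such $\zeta$ the Sherman--Morrison--Woodbury formula gives
\begin{equation}\label{eq:smw}
(\zeta I-S)^{-1}=R-RP\,\Phi^{-1}Q^{\HH}R .
\end{equation}
For $|\zeta|\ge1+h$, the Neumann series and \eqref{eq:hyp} show that $\Delta(\zeta I-S)^{-1}$ has norm at most $\beta/h$. Its rank is at most $p$, so
\begin{equation}\label{eq:detlower}
|\det\Phi(\zeta)|^{-1}=\bigl|\det\bigl(I-\Delta(\zeta I-S)^{-1}\bigr)\bigr|\le(1+\beta/h)^p .
\end{equation}

We now normalize $\det\Phi$ so that it becomes bounded. Let $\Omega$ be a domain that contains no eigenvalue of $\wA$. Suppose that a scalar function $\psi$ is analytic on $\Omega$ and satisfies there
\begin{equation}\label{eq:accretive}
|\psi|\ge1,\qquad\psi R+(\psi R)^{\HH}\ge0 .
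\end{equation}
With $F=\psi Z^{\HH}RZ$ we have $(I+F)^{\HH}(I+F)\ge I+F^{\HH}F$. The numbers $t_j=\bigl(2+2s_j(F)^2\bigr)^{1/2}\ge1$ therefore satisfy
\[
t_1\cdots t_p\le2^{p/2}\,|\det(I+F)| .
\]
As $Q^{\HH}RP$ is a submatrix of $F/\psi$, we also have $s_j(\Phi)\le1+s_j(F)\le t_j$. So the product of all singular values of $\Phi$ is at most $2^{p/2}|\det(I+F)|$, and so is the product of the $p-1$ largest ones. The latter equals $\|\Phi^{-1}\|\,|\det\Phi|$ when $\Phi$ is nonsingular. Together with \eqref{eq:smw}, \eqref{eq:detlower} and $|\det(I+F)|\le(1+\|F\|)^{2p}$, this proves the next lemma.

\begin{lemma}\label{lm:scalar}
Under \eqref{eq:hyp} and \eqref{eq:accretive}, the function $f=2^{-p/2}\det\Phi/\det(I+F)$ is analytic on $\Omega$, and $v:=-\log|f|\ge0$. At points of $\Omega$ with $|\zeta|>\sigma$, the value $v(\zeta)$ is finite and
\begin{equation}\label{eq:resolvent-v}
\|(\zeta I-S)^{-1}\|\le\|R\|\,(1+\beta\|R\|)\,e^{v(\zeta)} .
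\end{equation}
At points of $\Omega$ with $|\zeta|\ge1+h$,
\begin{equation}\label{eq:anchor}
v(\zeta)\le\frac p2\log2+p\log(1+\beta/h)+2p\log\bigl(1+2\beta|\psi|\,\|R\|\bigr).
\end{equation}
\end{lemma}

\subsection{Resolvent and powers}\label{ssec:powers}

It remains to carry the bound \eqref{eq:anchor} from outside the unit circle to a circle close to $|\zeta|=\sigma$. For Hermitian $\wA$ this circle meets the real axis, where \eqref{eq:resolvent-v} gives no pointwise bound. We cross the axis by averaging over a disc, a device familiar from Domar's work on subharmonic minorants~\cite{domar}.

\begin{theorem}[Powers of a low-rank perturbation]\label{thm:powers}
Assume \eqref{eq:hyp}, and assume that {\rm(a)} $\wA$ is Hermitian or {\rm(b)} $w(\wA)\le\sigma$. Let $L\ge p\log(2+\beta/h)$. Then
\begin{equation}\label{eq:resolvent}
\|(\lambda I-S)^{-1}\|\le h^{-1}\exp(76\,Lh/\delta)
\qquad\text{for }|\lambda|=\sigma+\delta,\quad0<\delta\le h ,
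\end{equation}
and for every integer $N\ge38L/h$,
\begin{equation}\label{eq:powers}
\|S^N\|\le h^{-1}\sigma^N\exp\bigl(4\sqrt{38\,NhL}\,\bigr).
\end{equation}
\end{theorem}

\begin{proof}
We first show that in both cases
\begin{equation}\label{eq:intermediate}
\|(\lambda I-S)^{-1}\|\le e^{8/\pi}\,\delta^{-1}(1+\beta/\delta)\exp(70\,Lh/\delta).
\end{equation}

\emph{Case} (a). Condition \eqref{eq:accretive} holds on the upper half-plane with $\psi=i$, and on the lower half-plane with $\psi=-i$. Thus $v$ is defined off the real axis, where also $\|R(\zeta)\|\le1/|\im\zeta|$. Write $\lambda=x+iy$, and let $\mathcal U$ be the open disc of radius $\delta$ about $\lambda$. It lies in $\{|\zeta|>\sigma\}$. Choose $\zeta_0=(x\pm2h)+i(|y|+2h)$, with the sign for which $|x\pm2h|=|x|+2h$. Then $|\zeta_0|\ge|\lambda|+2h\ge1+h$ and $\|R(\zeta_0)\|\le1/(2h)$. So \eqref{eq:anchor} gives $v(\zeta_0)\le\frac72L$.

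Consider a line $\im\zeta=t>0$ that meets $\mathcal U$. Since $\bigl|t-|y|\bigr|\le|t-y|<h$, the point $\zeta_0$ lies at a height $b\in(h,3h)$ above this line. Jensen's inequality for the bounded analytic function $f$ on the half-plane $\im\zeta>t$ gives
\[
v(\zeta_0)\ge\frac1\pi\int_{\mathbb R}\frac{b}{(\xi-\operatorname{Re}\zeta_0)^2+b^2}\,v(\xi+it)\,d\xi .
\]
On the chord that the line cuts from $\mathcal U$ we have $|\xi-\operatorname{Re}\zeta_0|\le3h$. There the fraction under the integral is at least $b/(9h^2+b^2)\ge1/(10h)$. Since $v\ge0$, the integral of $v$ over the chord is at most $35\pi hL$. The point $\overline{\zeta_0}$ gives the same bound for chords with $t<0$. The heights $t$ fill an interval of length $2\delta$, so
\[
\frac1{\pi\delta^2}\iint_{\mathcal U}v\le\frac{70\,Lh}{\delta}.
\]
For nonreal $\zeta\in\mathcal U$, inequality \eqref{eq:resolvent-v} implies
\[
\log\|(\zeta I-S)^{-1}\|\le\log\frac{1+\beta/\delta}{\delta}+2\log^+\frac{\delta}{|\im\zeta|}+v(\zeta).
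\]
The mean of the middle term over $\mathcal U$ is at most $\frac{4\delta}{\pi\delta^2}\int_{-\delta}^{\delta}\log(\delta/|t|)\,dt=8/\pi$. The left-hand side is subharmonic on all of $\mathcal U$, because $(\zeta I-S)^{-1}$ is analytic there. Its value at $\lambda$ is therefore at most its mean over $\mathcal U$, which proves \eqref{eq:intermediate}.

\emph{Case} (b). Take $\Omega=\{|\zeta|>\sigma\}$ and $\psi=2\zeta$. On $\Omega$ the matrix $I-\wA/\zeta$ has positive definite Hermitian part, and so has its inverse $\zeta R$. Hence \eqref{eq:accretive} holds. Also $\|R(\zeta)\|\le1/(|\zeta|-\sigma)$. The function $f$ has no zeros in $\Omega$ and a nonzero limit at infinity, so $v$ is nonnegative and harmonic on $\Omega\cup\{\infty\}$. At $\zeta_0=(1+h)\lambda/|\lambda|$ we have $|\psi|\le3$ and $\|R\|\le1/(2h)$. Since $1+3\beta/h\le(2+\beta/h)^2$, inequality \eqref{eq:anchor} gives $v(\zeta_0)\le\frac{11}2L$. Harnack's inequality in the variable $\sigma/\zeta$ yields
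\[
v(\lambda)\le\frac{|\lambda|+\sigma}{|\lambda|-\sigma}\cdot\frac{|\zeta_0|-\sigma}{|\zeta_0|+\sigma}\,v(\zeta_0)\le\frac{11\,Lh}{\delta},
\]
and \eqref{eq:intermediate} follows from \eqref{eq:resolvent-v}.

Now put $u=h/\delta\ge1$. Since $L\ge\log(2+\beta/h)$, we have
\[
e^{8/\pi}\le2^4\le e^{4Lu},\qquad\delta^{-1}=h^{-1}u\le h^{-1}e^{Lu},\qquad1+\beta/\delta\le(1+\beta/h)^u\le e^{Lu}.
\]
So \eqref{eq:intermediate} implies \eqref{eq:resolvent}. Cauchy's formula on $|\lambda|=\sigma+\delta$, with $\sigma+\delta\le\min\{1,\sigma e^{2\delta}\}$, gives
\[
\|S^N\|\le h^{-1}\sigma^N\exp(2N\delta+76\,Lh/\delta).
\]
The choice $\delta=\sqrt{38Lh/N}\le h$ proves \eqref{eq:powers}.
\end{proof}

\subsection{Error bound for DAREs and CAREs}

We return to the notation of Section~\ref{sec:sda}.

\begin{theorem}[Dimension-free convergence of the dSDA]\label{thm:main}
Consider a stabilizable and detectable DARE or CARE. Let $\sigma\in[1/2,1)$ satisfy $\rho(S)\le\sigma$, and assume that {\rm(a)} $A$ is symmetric or {\rm(b)} $w(\wA)\le\sigma$. Put $h=1-\sigma$ and $p=\min\{m,l\}$, let $M\ge2\chi/h$, and put $\Lambda=p\log M$. Then for all $k\ge0$,
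\begin{equation}\label{eq:main}
\|X-H_k\|\le\sigma^{2N}\exp\bigl(50\sqrt{Nh\Lambda}\,\bigr)\,\|X\| .
\end{equation}
In particular, $\|X-H_k\|\le\varepsilon\|X\|$ as soon as $2^k\ge\bigl(625\Lambda+\log(1/\varepsilon)\bigr)/h$.
\end{theorem}

\begin{proof}
If $Nh<38\Lambda$, then $\sigma^{-2N}\le e^{4Nh}\le\exp(25\sqrt{Nh\Lambda})$, and \eqref{eq:main} follows from $0\le H_k\le X$.

Let $Nh\ge38\Lambda$. By Lemma~\ref{lm:reduction}, hypothesis \eqref{eq:hyp} holds with $\beta=2(\chi-1)$, for the pair $(\wA,S)$ if $m\le l$ and for $(\wA^{\T},\Sd)$ otherwise. Since $2+\beta/h\le2\chi/h\le M$, Theorem~\ref{thm:powers} applies with $L=\Lambda$. Lemma~\ref{lm:reduction}(ii) then gives
\[
\|X-H_k\|\le(\chi/h)^2\,\sigma^{2N}\exp\bigl(8\sqrt{38\,Nh\Lambda}\,\bigr)\,\|X\| .
\]
Here $(\chi/h)^2\le e^{2\Lambda}\le\exp\bigl(2\sqrt{Nh\Lambda/38}\,\bigr)$, and $8\sqrt{38}+2/\sqrt{38}<50$. This proves \eqref{eq:main}. The last assertion follows from $\sigma^{2N}\le e^{-2Nh}$ and $50\sqrt{Nh\Lambda}\le Nh+625\Lambda$.
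\end{proof}

\begin{remark}
In case (a) nothing is assumed about the norm or the stability of $A$, and only one of $G$ and $H$ needs to have low rank. Theorem~\ref{thm:main} shows that the dSDA reaches the relative accuracy $\varepsilon$ with a kernel of order $O\bigl(l(\Lambda+\log(1/\varepsilon))/h\bigr)$, whatever $n$ is. For stable problems $\chi$ can be bounded from the data. For example, in a CARE with $A=A^{\T}\le-aI$ and $a>0$, we have $\|X\|\le\|C\|^2/(2a)$, $\|\Xd\|\le\|B\|^2/(2a)$ and $\|D_0\|\le\|B\|\|C\|/a$. Hence $\chi\le1+\frac54(\|B\|\|C\|/a)^2$ for every $\gamma>0$.
\end{remark}

\begin{remark}
The dSDA is also derived in~\cite{gcll} for Bethe--Salpeter eigenvalue problems and for M-matrix Riccati equations. With low-rank coupling, the matrices that play the role of $S$ are again Hermitian plus low rank: always in the first case, and for symmetric diagonal blocks in the second. Theorem~\ref{thm:powers} applies to them once $\sigma$ and $\beta$ are known. Lemma~\ref{lm:reduction} relies on semidefiniteness and does not supply $\beta$ there, so we claim no error bound for these problems.
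\end{remark}

\section{Sharpness for symmetric DAREs}\label{sec:lower}

In this section $p\ge1$ is an integer, and
\begin{equation}\label{eq:range}
7/8\le\sigma<1,\qquad h=1-\sigma,\qquad M\ge(7p/h)^6,\qquad\Lambda=p\log M .
\end{equation}
Let $\mathcal P$ be the class of stabilizable and detectable DAREs, of any order $n$, with
\[
A=A^{\T},\qquad m=l=p,\qquad\rho(S)\le\sigma,\qquad2\chi/h\le M .
\]
Let $\mathcal E_k$ be the least number such that $\|X-H_k\|\le\mathcal E_k\|X\|$ throughout $\mathcal P$. All our lower bounds on $\mathcal E_k$ come from equations with a diagonal and stable $A$.

\subsection{DAREs with a prescribed optimal control}

In the spirit of Kalman's inverse optimal control problem~\cite{kalman}, we choose the return difference first and recover $C$ by spectral factorization. The data is a real rational function
\begin{equation}\label{eq:phi}
\phi(z)=\phi(0)\,\frac{\alpha(z)}{(1-\sigma z)^{\nu}},\qquad
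\alpha(z)=\prod_{j=1}^{\nu}(1-a_jz),\qquad\phi(0)\ne0,
\end{equation}
with distinct $a_j\in[1/2,\,1-h/2]\setminus\{\sigma\}$, such that $|\phi|\le1$ on the closed unit disc. Define $\kappa_j$, $\kappa$ and $c_j$ by
\[
\frac1{\phi(z)}=\kappa_0+\sum_{j=1}^{\nu}\frac{\kappa_jz}{1-a_jz},\qquad
\kappa=|\kappa_0|+\frac2h\sum_{j=1}^{\nu}|\kappa_j|,\qquad
\frac{\phi(z)^p}{1-\sigma z}=\sum_{j\ge0}c_jz^j .
\]
For $j\ge1$, $\kappa_j$ is the residue of $1/\phi$ at $a_j$ in the variable $\lambda=1/z$. On the closed unit disc we have $1\le|1/\phi|\le\kappa$.

\begin{lemma}\label{lm:realization}
For every such $\phi$ there is a DARE with $m=l=p$ and a diagonal $A$, $0\le A\le(1-h/2)I$, for which $\rho(S)\le\sigma$, $2\chi/h\le(7p/h)^3\kappa^2$, and
\begin{equation}\label{eq:lower-tail}
\frac{\|X-H_k\|}{\|X\|}\ge\frac{h}{16p^2}\sum_{j\ge N}c_j^2\qquad(k\ge0).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Factorization.} Let $J$ be the $p\times p$ nilpotent shift, with $Je_i=e_{i+1}$ for $i<p$ and $Je_p=0$. Put
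\[
W=2p\,(\phi^{-1}I-J),\qquad\text{so that}\qquad W^{-1}=\frac1{2p}\sum_{i=0}^{p-1}\phi^{i+1}J^i .
\]
On the closed unit disc, $\|W^{-1}\|\le1/2$ and $\|W\|\le4p\kappa$. On the unit circle, therefore, $W^{\HH}W-I\ge\frac34W^{\HH}W$. Hence $|\alpha|^2(W^{\HH}W-I)$ is a positive definite trigonometric polynomial of degree at most $\nu$ with real coefficients. By the matrix Fej\'er--Riesz theorem~\cite{dr} it equals $\Pi^{\HH}\Pi$, where $\Pi$ is a matrix polynomial of degree at most $\nu$ that is nonsingular on the closed disc. The normalization $\Pi(0)>0$ makes $\Pi$ unique, and hence real. With $\Gamma=\Pi/\alpha$ we obtain the identity of rational functions
\begin{equation}\label{eq:factor}
I+\Gamma(1/z)^{\T}\Gamma(z)=W(1/z)^{\T}W(z).
\end{equation}
Put $\Psi=W\Gamma^{-1}$. By the maximum principle, $\|\Psi\|^2\le4/3$ and $\|\Gamma\|\le4p\kappa$ on the closed disc.

\emph{Realization.} With $a_0=0$, expand $\Gamma(z)=\sum_{j=0}^{\nu}\Gamma_j/(1-a_jz)$. Comparing the residues in \eqref{eq:factor} at $z=1/a_j$ gives $\Gamma_j=2p\kappa_j\Psi(a_j)^{\T}/a_j$ for $j\ge1$. So $\|\Gamma_j\|\le5p|\kappa_j|$. Since $\Gamma_0=\Gamma(0)-\sum_{j\ge1}\Gamma_j$ and $h\le1/8$,
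\[
\sum_{j=0}^{\nu}\|\Gamma_j\|\le4p\kappa+5ph\kappa<\tau:=5p\kappa .
\]
Choose $\tau_j>\|\Gamma_j\|$ with $\tau_0+\dots+\tau_\nu=\tau$. Define a system of order $n=(\nu+1)p+1$ by
\begin{gather*}
A=a_0I_p\oplus\dots\oplus a_\nu I_p\oplus\sigma,\qquad
B=\bigl[\sqrt{\tau_0}\,I_p,\ \dots,\ \sqrt{\tau_\nu}\,I_p,\ 0\bigr]^{\T},\\
C=\bigl[\Gamma_0/\sqrt{\tau_0},\ \dots,\ \Gamma_\nu/\sqrt{\tau_\nu},\ \sqrt\tau\,\Psi(\sigma)^{\T}e_1\bigr].
\end{gather*}
It is stable, hence stabilizable and detectable, and $g(z)=z\Gamma(z)$. We have $\|B\|^2=\tau$, $\|C\|^2\le\frac73\tau$ and $1-\|A\|^2\ge\frac79h$. The inequality $X\le H+A^{\T}XA$ and its dual give
\[
\|X\|\le3\tau/h,\qquad\|\Xd\|\le2\tau/h .
\]
Hence $2\chi/h\le302\,p^2\kappa^2/h^3\le(7p/h)^3\kappa^2$.

\emph{Closed-loop spectrum.} We have $\det W=(2p/\phi)^p$ and $\det(I-zA)=\alpha(z)^p(1-\sigma z)$. By \eqref{eq:return} and \eqref{eq:factor}, $\det(I-zS)\det(I-S/z)$ is a nonzero constant times $[(1-\sigma z)(1-\sigma/z)]^{\nu p+1}$. As $\rho(S)<1$, every nonzero eigenvalue of $S$ equals $\sigma$.

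\emph{Optimal control.} Start from $x_0=e_n$, and identify square summable sequences with their generating functions in the Hardy space $H^2$. A control $u$ produces the output $Ce_n/(1-\sigma z)+z\Gamma u$. Substitute $\widetilde u=Wu$, which is a bijection of $H^2$. Since $\Gamma u=\Psi^{-1}\widetilde u$, identity \eqref{eq:factor} and the reproducing property of $1/(1-\sigma z)$ show that the cost equals
\[
\frac{\|Ce_n\|^2}{1-\sigma^2}+2\sigma\sqrt\tau\,e_1^{\T}\widetilde u(\sigma)+\|\widetilde u\|_{H^2}^2 .
\]
It is minimized by $\widetilde u=-\sigma\sqrt\tau\,e_1/(1-\sigma z)$. The last component of the optimal control $W^{-1}\widetilde u$ is therefore
\[
-\frac{\sigma\sqrt\tau}{2p}\,\frac{\phi(z)^p}{1-\sigma z}.
\]
By \eqref{eq:tail}, $\|X-H_k\|\ge\frac{\sigma^2\tau}{4p^2}\sum_{j\ge N}c_j^2$. With $\|X\|\le3\tau/h$ and $\sigma^2\ge3/4$, this gives \eqref{eq:lower-tail}.
\end{proof}

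\subsection{Lower bounds}

\begin{theorem}[Sharpness of the delay and of the exponent]\label{thm:lower}
Assume \eqref{eq:range}.
\begin{enumerate}
\item[\rm(i)] If $Nh\le\Lambda/128$, then $\mathcal E_k\ge(6\Lambda)^{-3}$.
\item[\rm(ii)] If $Nh\ge256\Lambda$, then
\[
\sigma^{2N}\exp\bigl(\tfrac18\sqrt{Nh\Lambda}\,\bigr)\le\mathcal E_k\le\sigma^{2N}\exp\bigl(50\sqrt{Nh\Lambda}\,\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r=\lfloor(\log M)/16\rfloor$. Since $M\ge56^6>e^{16}$, we have $r\ge1$ and
\begin{equation}\label{eq:r}
\Lambda/32\le pr\le\Lambda/16 .
\end{equation}
If $\kappa\le e^{4r}$, then $(7p/h)^3\kappa^2\le M$, so the DARE of Lemma~\ref{lm:realization} belongs to $\mathcal P$. We make two choices of $\phi$ with this property.

(i) Take $\nu=r$, $a_j=\sigma-h(1+j/r)\ge5/8$, and
\[
\phi(z)=\prod_{j=1}^r\frac{h(1-a_jz)}{(1-a_j)(1-\sigma z)}
=\prod_{j=1}^r\Bigl(1-q_j+q_j\frac{hz}{1-\sigma z}\Bigr),\qquad
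q_j=\frac{\sigma-a_j}{1-a_j}\in\bigl[\tfrac12,\tfrac23\bigr].
\]
Each factor is a probability generating function, so $|\phi|\le1$ on the disc. In the variable $\lambda=1/z$ we have $1/\phi=\kappa_0(\lambda-\sigma)^r/\prod_j(\lambda-a_j)$, with $0<\kappa_0\le3^r$. Hence
\[
\sum_{j=1}^r|\kappa_j|\le\sum_{j=1}^r\frac{3^r(2h)^r}{(h/r)^{r-1}(j-1)!\,(r-j)!}
=\frac h2\,\frac{(12r)^r}{r!}\le\frac h2(12e)^r,
\]
and $\kappa\le3^r+(12e)^r\le e^{4r}$.

The $j$-th factor of $\phi$ generates a distribution with mean $q_j/h$ and variance at most $(2q_j-q_j^2)/h^2$. The function $h/(1-\sigma z)$ generates one with mean $\sigma/h$ and variance $\sigma/h^2$. So $(hc_j)_{j\ge0}$ is the distribution of a sum of $pr+1\ge2$ independent variables, each with mean in $[1/(2h),1/h]$ and variance at most $1/h^2$. Its mean $\mu$ satisfies
\[
\frac{pr+1}{2h}\le\mu\le\frac{2pr}{h},
\]
and its second moment is at most $\mu^2+(pr+1)/h^2\le3\mu^2$. By \eqref{eq:r}, $N\le pr/(4h)\le\mu/2$. The indices $j<N$ thus contribute at most $\mu/2$ to the mean, and the indices $j>12\mu$ contribute at most $\mu/4$. By the Cauchy--Schwarz inequality,
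\[
\frac\mu4\le\sum_{N\le j\le12\mu}jhc_j\le h\,(12\mu)^{3/2}\Bigl(\sum_{j\ge N}c_j^2\Bigr)^{1/2}.
\]
Now \eqref{eq:lower-tail} and \eqref{eq:r} give
\[
\mathcal E_k\ge\frac{1}{16^2\cdot12^3\,p^2h\mu}\ge\frac1{96^3p^3r}\ge(6\Lambda)^{-3}.
\]

(ii) The upper bound is Theorem~\ref{thm:main}. For the lower bound, let $d\ge1$ be an integer and $0<\eta\le h/2$; both are chosen below. With the Chebyshev polynomial $T_d$, put
\[
\phi(z)=e^{-3r}\,T_d\bigl(1+2\theta^2(1-\eta^2t^2)\bigr),\qquad
\theta=\frac rd,\qquad t=\frac z{1-\sigma z}=\frac1{\lambda-\sigma}.
\]
The polynomial $T_d(1+2x)$ has the zeros $x=-\omega_j^2$, where
\[
\omega_j=\sin\frac{(2j-1)\pi}{4d}\ge\frac{j-1/2}{d}\qquad(1\le j\le d).
\]
So its coefficients are positive, and for complex $x$,
\[
|T_d(1+2x)|\le\cosh\bigl(2d\operatorname{arsinh}\sqrt{|x|}\,\bigr)\le e^{2d\sqrt{|x|}} .
\]
On the closed unit disc $|\eta t|\le1/2$, and therefore $|\phi|\le e^{(\sqrt5-3)r}\le1$. In the variable $\lambda$, the zeros of $\phi$ are the $2d$ distinct numbers
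\[
\sigma\pm\frac{\eta\theta}{(\theta^2+\omega_j^2)^{1/2}}\in(\sigma-h/2,\ \sigma+h/2)\setminus\{\sigma\}.
\]
Thus $\phi$ has the form \eqref{eq:phi} with $\nu=2d$.

At either zero with index $j$, the derivative of the argument of $T_d$ with respect to $\lambda$ has modulus $4(\theta^2+\omega_j^2)^{3/2}/(\eta\theta)$, and $|T_d'|\ge d/(2\omega_j)$. The residue of $1/\phi$ there has modulus at most
\[
\frac{e^{3r}\eta\theta}{2d(\theta^2+\omega_j^2)}\le\frac{e^{3r}\eta}{2}\cdot\frac{r}{r^2+(j-1/2)^2}.
\]
Since $\sum_{j\ge1}r/(r^2+(j-1/2)^2)=\frac\pi2\tanh(\pi r)$ and $|\kappa_0|\le e^{3r}$, we obtain $\kappa\le(1+\pi/2)e^{3r}\le e^{4r}$. This bound holds for every $d$ and $\eta$.

Now put $\varrho=\sqrt{Nhpr}$, $d=\lfloor\varrho/(2ep)\rfloor$ and $q=2pd$. By \eqref{eq:r} and $Nh\ge256\Lambda$, we have $64pr\le\varrho\le N$. Hence $d\ge1$ and
\[
\varrho/e-2p\le q\le\varrho/e\le N .
\]
The function $\phi^p$ is an even polynomial of degree $q$ in $\eta t$. Its leading coefficient has modulus $(e^{-3r}/2)^p(2\theta)^q$. The coefficient of $z^N$ in $t^i/(1-\sigma z)$ is $\binom Ni\sigma^{N-i}$. So $c_N$ is an even polynomial of degree $q$ in $\eta$, whose leading coefficient has modulus at least
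\[
e^{-4pr}(2\theta)^q(N/q)^q\sigma^N .
\]
By Chebyshev's extremal theorem, a monic polynomial of degree $q$ has maximum modulus at least $2(h/4)^q$ on $[-h/2,h/2]$. Since $\theta=2pr/q$, we can therefore choose $\eta\in(0,h/2]$ with
\[
|c_N|\ge e^{-4pr}\sigma^N\Bigl(\frac{Nhpr}{q^2}\Bigr)^q\ge\sigma^Ne^{2q-4pr}.
\]
We insert this in \eqref{eq:lower-tail}. Using $h/(16p^2)\ge1/M\ge e^{-\Lambda}$, then \eqref{eq:r} and $4/(e\sqrt{32})>1/4$, we get
\[
\mathcal E_k\ge\sigma^{2N}\exp\Bigl(\frac{4\varrho}e-8p-8pr-\Lambda\Bigr)
\ge\sigma^{2N}\exp\Bigl(\frac14\sqrt{Nh\Lambda}-2\Lambda\Bigr).
\]
Finally, $2\Lambda\le\frac18\sqrt{Nh\Lambda}$ because $Nh\ge256\Lambda$.
\end{proof}

\subsection{The number of doubling steps}

\begin{corollary}[Worst-case number of steps]\label{cor:steps}
Assume \eqref{eq:range} and $0<\varepsilon<(6\Lambda)^{-3}$. Let $k(\varepsilon)$ be the least $k\ge0$ with $\mathcal E_k\le\varepsilon$. Then
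\[
\Bigl|\,k(\varepsilon)-\log_2\frac{p\log M+\log(1/\varepsilon)}{1-\sigma}\,\Bigr|\le11 .
\]
\end{corollary}

\begin{proof}
The upper bound on $k(\varepsilon)$ follows from Theorem~\ref{thm:main}, since $1+\log_2625<11$. For the lower bound let $N=2^{k(\varepsilon)}$. Theorem~\ref{thm:lower}(i) gives $128Nh>\Lambda$. Next, take $A=\sigma I_{2p}$, $B=[I_p,0]^{\T}$ and $C=[0,I_p]$. Then $X=H/(1-\sigma^2)$, $\Xd=G/(1-\sigma^2)$ and $S=\sigma I$, so this DARE belongs to $\mathcal P$. By Lemma~\ref{lm:linxu}, $\varepsilon\ge\sigma^{2N}\ge e^{-4Nh}$. Thus $132Nh\ge\Lambda+\log(1/\varepsilon)$, and $\log_2132<11$.
\end{proof}

\begin{remark}
For a fixed equation, the Jordan form of $S$ bounds $\sigma^{-2N}\|X-H_k\|$ by a polynomial in $N$. Theorem~\ref{thm:lower}(ii) shows that no polynomial works for all orders $n$ at once, even with one input, one output and bounded $\chi$.
\end{remark}

\section{Examples without symmetry}\label{sec:examples}

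In both examples $A$ is normal, $m=l=1$, $\chi$ is bounded independently of $n$, and $\rho(S)=0$. The asymptotic rate \eqref{eq:asymptotic} is thus the best possible.

\begin{example}[A skew-symmetric CARE]\label{ex:care}
Let $A$ have the entries $\gamma$ above the diagonal, $0$ on it, and $-\gamma$ below it. Let $B=C^{\T}=\sqrt\gamma\,[1,\dots,1]^{\T}$, and use the shift $\gamma$. The matrix $A-BB^{\T}$ is lower triangular with diagonal entries $-\gamma$. So the system is stabilizable and detectable, $X=\Xd=I$, and $S$ is nilpotent. The matrix $A_\gamma+BB^{\T}$ is strictly upper triangular, hence singular. This gives $D_0=-1$ and $\chi=3$. Since $0\le H_k\le I$ and $\rank H_k\le2^k$,
\[
\|X-H_k\|=\|X\|\qquad\text{whenever }2^k<n .
\]
The error does not decrease at all until the kernel has order at least $n$.
\end{example}

\begin{example}[A stable normal DARE]\label{ex:dare}
Fix $0<\omega<1$ and $k\ge1$. Choose an integer $\nu\ge2N$ with $\omega^{2\nu}\le1/3$. Let $\Theta$ be the cyclic shift of order $\nu$, and put
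\[
A=\omega\Theta\oplus0,\qquad B=\begin{bmatrix}\sqrt2\,e_1\\1\end{bmatrix},\qquad C=\bigl[\sqrt2\,e_1^{\T},\ -1\bigr].
\]
Then $\|A\|=w(A)=\omega$ and $g(z)=z(1+\omega^\nu z^\nu)/(1-\omega^\nu z^\nu)$. Hence
\[
\det(I-zA)\det(I-A/z)\bigl(1+g(1/z)g(z)\bigr)=2+2\omega^{2\nu},
\]
and $S$ is nilpotent by \eqref{eq:return}. For $j\ge1$, the Krylov vector $V_j$ is $\sqrt2\,\omega^j$ times a coordinate vector, and these coordinate vectors repeat with period $\nu$. From $X\le\sum_{j\ge0}V_jV_j^{\T}$ we get $\|X\|\le3+2/(1-\omega^{2\nu})\le6$. Likewise $\|\Xd\|\le6$, so $\chi\le37$.

The kernel in \eqref{eq:dsda} is explicit here. Since $CB=1$ and $CA^jB=0$ for $0<j<\nu$, we have $I+Y_i^{\T}Y_i=1\oplus2I$ for $i=k$ and $i=k+1$. Therefore
\[
X-H_k\ge H_{k+1}-H_k=\frac12\sum_{j=N}^{2N-1}V_jV_j^{\T},
\]
and $\|X-H_k\|\ge\omega^{2N}\ge\frac16\,\omega^{2N}\|X\|$.

As $k$ is arbitrary, no bound that is uniform in $n$ can have a better rate than $\omega^{2N}$ on this family. So the condition $w(\wA)\le\sigma$ in Theorem~\ref{thm:main}(b) cannot be relaxed to $w(\wA)\le\omega$ for any $\omega>\sigma$, even for normal $A$.
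\end{example}

\section{Conclusions}\label{sec:conclusions}

For stabilizable and detectable DAREs and CAREs with a symmetric state matrix, the closed-loop spectral radius governs the dSDA uniformly in the order of the problem. The price is a delay of $O(p\log M/(1-\sigma))$ Krylov blocks and a subexponential factor in the error. Under \eqref{eq:range}, both have the right order for DAREs. For normal state matrices the closed-loop spectrum gives no such guarantee, but the larger of the closed-loop spectral radius and the numerical radius $w(\wA)$ still does, provided it is less than one.

The constants have not been optimized, and they are too far apart to predict iteration counts in practice. We have not determined the best constant in the exponent, and the lower bounds for symmetric $A$ are proved only in discrete time. The effects of truncation and rounding are not considered.

\end{document}
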